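\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Partitioning Triangle-Free Graphs into Induced Trees with Minimum Size Constraints: Nearly Tight Degree Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A partition of a graph on $n$ nodes into $k$ connected parts leaves at least $n-k$ edges inside the parts, with equality exactly when every part induces a tree. This work asks which minimum degree guarantees equality when each part must have at least $\alpha$ nodes and the number of parts is free. Up to powers of $\ln\alpha$, the answer is $\alpha^{3/2}$ for triangle-free graphs and $\alpha^{4/3}$ for bipartite graphs. More generally, and with the same accuracy, it is $\min\{\alpha^{3/2},\chi^{1/3}\alpha^{4/3}\}$ for triangle-free graphs with chromatic number at most $\chi$. The optimal theorem on star factors gives only a bound of order $\alpha^2$. It is also shown that a minimum degree polynomial in $\alpha$ suffices whenever the clique number is bounded.
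\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a finite simple graph on $n$ nodes, and let $\alpha\ge2$ be an integer. An \emph{$\alpha$-tree partition} of $G$ is a partition of $V$ into sets that have at least $\alpha$ nodes and induce trees. The subject of this work is the minimum degree needed to force such a partition.

The question arises from the model of Cordero, Miniguano-Trujillo, Recalde, Torres, and Vaca \cite{Cordero}. There, $V$ is split into $k$ connected parts with at least $\alpha$ nodes each, and the cost of the edges inside the parts is minimized. The most effective valid inequality in their experiments with flow formulations, labeled \textsf{LBC}, states that at least $n-k$ edges lie inside the parts. A feasible solution satisfies it with equality precisely when it is an $\alpha$-tree partition. The question is therefore when \textsf{LBC} is tight for some $k$, or equivalently, when the optimum with unit costs equals $n-k$ for some $k$. The number of parts has to be left free. A graph that splits into $k$ induced trees is $2k$-colorable, so no degree condition suffices for a fixed $k$, even among triangle-free graphs.

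When the parts only need to be connected, the literature is extensive. Hojny et al.\ \cite{Hojny} studied Integer Programming formulations that maximize the number of edges between the parts. Casel et al.\ \cite{Casel} gave structural and approximation results for connected parts of a given minimum size. Requiring induced trees changes the problem, because adding an edge to the graph can destroy a solution.

For induced trees, the case $\alpha=2$ is well understood. Saito and Watanabe \cite{SW} characterized the graphs that can be partitioned into nontrivial induced stars, and Kelmans \cite{Kelmans} solved the associated packing problem. The size of a single induced tree was studied by Erd\H{o}s, Saks, and S\'os \cite{ESS}. Later, Fox, Loh, and Sudakov \cite{FLS} found an induced tree with at least $\sqrt n$ nodes in every connected triangle-free graph. Cliques must be restricted in all such problems, since a complete graph has no induced tree on three nodes.

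The closest earlier results concern star factors, that is, spanning forests whose components are stars. Alon and Wormald \cite{AW} proved that minimum degree $d$ forces a star factor in which every star has $\Omega((d/\ln d)^{1/3})$ leaves. Nenadov \cite{Nenadov} improved this to $(1-o(1))\sqrt d$ and showed that the bound is asymptotically optimal. Every star in a triangle-free graph is induced, so minimum degree $(1+o(1))\alpha^2$ forces an $\alpha$-tree partition in these graphs. This appears to be the best bound previously available.

In this work, the correct exponent is determined. For $2\le\chi\le\infty$, let $f(\alpha,\chi)$ be the least $d$ such that every triangle-free graph with chromatic number at most $\chi$ and minimum degree at least $d$ has an $\alpha$-tree partition. The main result is that, for absolute constants $c_1,C_1>0$,
\begin{equation}\label{eq:main}
 c_1\frac{\varphi(\alpha,\chi)}{(\ln\alpha)^{3/2}}\le f(\alpha,\chi)\le C_1\,\varphi(\alpha,\chi)(\ln\alpha)^9,
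 \qquad
 \varphi(\alpha,\chi)=\min\{\alpha^{3/2},\,\chi^{1/3}\alpha^{4/3}\}.
\end{equation}
Thus minimum degree $d$ yields trees with $d^{2/3-o(1)}$ nodes in triangle-free graphs and $d^{3/4-o(1)}$ nodes in bipartite graphs, and neither exponent can be raised. Trees of radius at most two suffice for the upper bound. The lower bound allows trees of any shape, and it persists if minimum degree is replaced by connectivity. A second result is an induced version of the Alon--Wormald theorem for graphs of bounded clique number.

Section~\ref{sec:tools} collects the tools. The upper and lower bounds in \eqref{eq:main} are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:cliques} treats bounded clique number, and Section~\ref{sec:end} lists the remaining questions.

\section{Notation and Preliminary Results}\label{sec:tools}

The set of neighbors of a node $v$ in $G$ is denoted by $N(v)$, and $N(X)$ is the union of these sets over $v\in X$. Neighbors in a subgraph $H$ are called $H$-neighbors. The following standard results are used; for the second and third, see \cite{AS}.

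\begin{itemize}
\item \emph{Hall's theorem.} Suppose that each member $i$ of a finite family distributes an integer amount $s_i$, possibly in fractions, over a set $P_i$ of nodes. If no node receives more than one unit, there are pairwise disjoint sets $K_i\subseteq P_i$ with $|K_i|=s_i$.
\item \emph{Chernoff bounds.} Let $\Sigma$ be a sum of independent variables with values in $[0,m]$, let $\mu_-\le\E\Sigma\le\mu_+$, and let $0<\varepsilon\le1$. Then
\[
\Prob(\Sigma\le(1-\varepsilon)\mu_-)\le e^{-\varepsilon^2\mu_-/(2m)},\qquad
\Prob(\Sigma\ge(1+\varepsilon)\mu_+)\le e^{-\varepsilon^2\mu_+/(3m)}.
\]
\item \emph{Local Lemma.} Consider finitely many requirements on independent random variables. Suppose that each fails with probability at most $p$ and shares variables with at most $q$ others. If $ep(q+1)\le1$, all of them can be satisfied at once.
\item \emph{Self-bounding functions} \cite{BLM}. Let $\Psi\ge0$ be a function of independent variables. Suppose that there are functions $\Psi_i$, not depending on the $i$-th variable, with $0\le\Psi-\Psi_i\le1$ and $\sum_i(\Psi-\Psi_i)\le\Psi$. Then $\Prob(\Psi\le\E\Psi-s)\le e^{-s^2/(2\E\Psi)}$ for $0<s\le\E\Psi$.
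\end{itemize}

A node can be added to an induced tree exactly when it has one neighbor in it. Unique neighbors will be produced by sparse sampling, as in conflict-free coloring \cite{PT}.

\begin{lemma}\label{lem:unique}
Let $I_1,\dots,I_N$ be independent random subsets of a finite set, each with at most $m$ elements, and let $\mu=\sum_i\E|I_i|$. Suppose that $\sum_i\Prob(x\in I_i)\le1/10$ for every element $x$. Then, with probability at least $1-2e^{-\mu/(300m)}$, the number of elements lying in exactly one of the sets is between $\mu/2$ and $2\mu$.
\end{lemma}
\begin{proof}
Let $\Psi=|\bigcup_iI_i|$ and $\Sigma=\sum_i|I_i|$. Since $1-e^{-s}\ge0.95s$ for $0\le s\le1/10$, it holds that $0.95\mu\le\E\Psi\le\mu$. The function $\Psi/m$ is self-bounding, as is seen by omitting one set from the union. Hence $\Psi\ge0.8\mu$ fails with probability at most $e^{-\mu/(300m)}$. By the Chernoff bound, the same is true of $\Sigma\le1.1\mu$. The number in question lies between $2\Psi-\Sigma$ and $\Sigma$.
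\end{proof}

The next lemma covers nodes that have private neighbors. These neighbors may themselves be among the nodes to be covered.

\begin{lemma}\label{lem:private}
Let $W\subseteq V$, and let $K_w\subseteq N(w)$, for $w\in W$, be pairwise disjoint independent sets of size $\alpha+1$. Then $W$ can be covered by disjoint induced stars, each formed by a center $w\in W$ and at least $\alpha$ nodes of $K_w$.
\end{lemma}
\begin{proof}
Draw an arc from $w$ to each node of $K_w\cap W$. All in-degrees are at most one, so the directed cycles are disjoint. Delete one arc $(w,w')$ of each cycle, and remove $w'$ from $K_w$. Each set loses at most one node, and the remaining arcs form a rooted forest on $W$. The stars $\{w\}\cup K_w$, with $w$ at even depth, are disjoint and cover $W$.
\end{proof}

The last lemma completes a partition around nodes of very large degree.

\begin{lemma}\label{lem:complete}
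Let $G$ be triangle-free, let $m\ge3\alpha$, and let $V$ be the disjoint union of sets $S,Q,F,W$ such that:
\begin{enumerate}[label=(\roman*)]
\item $Q$ is the disjoint union of sets $Q_s\subseteq N(s)$, for $s\in S$, with $|Q_s|\ge\alpha$;
\item every node of $F$ has at least $2m$ neighbors in $S$;
\item every node of $W$ either has at least $\alpha^2$ neighbors in $F$, or has at least $\alpha$ neighbors in $F$ and at most $m$ neighbors in $Q$.
\end{enumerate}
Then $G$ has an $\alpha$-tree partition whose trees have radius at most two.
\end{lemma}
\begin{proof}
While some node of $F\cup W$ has at least $\alpha$ neighbors in $W$, remove it together with all of these neighbors, and let this star be a part. A node that stays in $W$ loses no neighbor in $F$. It may thus be assumed that every node of $F\cup W$ has fewer than $\alpha$ neighbors in $W$.

Each node of $W$ with at least $\alpha^2$ neighbors in $F$ distributes $\alpha$ units evenly over them. Each other node of $W$ distributes one unit evenly over its neighbors in $F$. Every share is at most $1/\alpha$, so Hall's theorem applies. The nodes of the first kind obtain $\alpha$ private neighbors, with which they form parts. Each node $u$ of the second kind obtains one private neighbor $v_u$.

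Say that two nodes $u,u'$ of the second kind conflict if one of $uu'$, $uv_{u'}$, $u'v_u$ is an edge. Any $j\ge1$ such nodes span fewer than $3\alpha j/2$ conflicts, so one of them conflicts with fewer than $3\alpha$ of the others. For each $u$, there are at least $m\ge3\alpha$ nodes $s\in S\cap N(v_u)$ with $Q_s\cap N(u)=\emptyset$. One of them, $s(u)$, can therefore be chosen greedily so that conflicting nodes make different choices. Add $u$ and $v_u$ to the star $\{s(u)\}\cup Q_{s(u)}$. Since $G$ is triangle-free, the resulting sets induce trees.

Finally, each unused $v\in F$ has fewer than $\alpha$ neighbors in $W$. It is thus adjacent to some $s\in S$ whose tree contains none of them, and it can be added to that tree as a leaf at $s$.
\end{proof}

\section{Constructing Tree Partitions}\label{sec:upper}

\begin{theorem}\label{th:upper}
There is an absolute constant $C_1$ such that, for all $\alpha\ge2$ and $2\le\chi\le\infty$, every triangle-free graph with chromatic number at most $\chi$ and minimum degree at least $C_1\varphi(\alpha,\chi)(\ln\alpha)^9$ has an $\alpha$-tree partition whose trees have radius at most two.
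\end{theorem}

The proof occupies this section. Three ingredients come from the work on star factors \cite{AW,Nenadov}: an edge-minimal subgraph, random centers chosen with the Local Lemma, and leaves assigned by Hall's theorem. The new ingredient is a dichotomy. If the neighbors of a node $u$ cannot be used as centers of stars, then they compete for the same nodes at distance two from $u$. Those nodes have large degree, and they serve as centers of trees of radius two that can absorb $u$.

A partition that works for one value of $\alpha$ works for all smaller values, and $1\le\varphi(\alpha,\chi)\le\alpha^{3/2}$. It therefore suffices to treat large $\alpha$. Asymptotic notation refers to $\alpha\to\infty$ and is uniform in $\chi$ and $G$. Let $d$ be the smallest power of two with $d\ge5^5\varphi(\alpha,\chi)(\ln\alpha)^9$, and let $G$ have minimum degree at least $d$. Put
\[
L=\lceil\ln^2d\rceil,\qquad a=\alpha L^3,\qquad h=\min\{\chi,a\}.
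\]
Then $L\le5\ln^2\alpha$, $aL^2=o(d)$, and $d\le a^2$. Moreover,
\begin{equation}\label{eq:param}
h+4\min\{a,\;ha^2L/d\}\le\min\{5a,\;d^2/a^2\}.
\end{equation}
Indeed, the left side is at most $5a$ and at most $5\chi a^2L/d$. If $\varphi=\alpha^{3/2}$, then $d^2\ge5a^3$. Otherwise, $d^3\ge5\chi a^4L$.

\subsection{Classification of the Nodes}

Let $G_0$ be an edge-minimal spanning subgraph of $G$ in which the degree $g(v)$ of each node is at least $\min\{|N(v)|,d^2\}$. If $g(v)<d^2$, then $G_0$ contains all edges of $G$ at $v$. By minimality, every edge of $G_0$ has an end with $g\le d^2$.

Let $S=\{s:g(s)>d^5\}$, and let $H=G_0-S$. For each $s\in S$, fix a set $P_s$ of $d^5$ of its $G_0$-neighbors. These sets lie in $V(H)$, and each node belongs to at most $d^2$ of them. The nodes of $H$ are divided into three sets:
\begin{itemize}
\item $F_0$ contains those with at least $d/2$ $G_0$-neighbors in $S$;
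\item $W_0$ contains the nodes $u\notin F_0$ with at least $g(u)/4$ $H$-neighbors in $F_0$;
\item $U$ contains the remaining nodes.
\end{itemize}
Put $V_1=W_0\cup U$. Every $u\in U$ has at least $g(u)/4$ $H$-neighbors in $V_1$. For each $v\in V_1$, fix a set $O(v)$ of $d/2$ of its $H$-neighbors.

A \emph{scale} is a power of two $D$ with $d\le D\le d^5$. There are $O(\ln d)=o(L)$ scales. Let $U_D=\{u\in U:D\le g(u)<2D\}$. The following definitions are made separately at each scale.

A node of $V_1$ is \emph{crowded} if it has more than $a$ $H$-neighbors in $U_D$. Start with the set $B$ of the other nodes of $V_1$ and with $Z=V(H)$. Apply these two operations as long as possible:
\begin{enumerate}
\item If $z\in Z$ belongs to $O(v)$ for fewer than $Dd/a$ nodes $v\in B$, delete $z$ from $Z$.
\item If $v\in B$ satisfies $|O(v)\setminus Z|\ge d/4$, record $P(v)=O(v)\setminus Z$ and delete $v$ from $B$.
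\end{enumerate}
The nodes deleted from $B$ are \emph{poor}, and those that remain are \emph{rich}. Let $Z_D$ be the final set $Z$. For $z\in Z_D$, let $\Gamma_D(z)$ be the set of rich nodes $v$ with $z\in O(v)$. The construction has three properties:
\begin{itemize}
\item every node belongs to fewer than $Dd/a$ of the sets $P(v)$, because all these $v$ were still in $B$ when it left $Z$;
\item $\Gamma_D(z)\subseteq N(z)$ and $|\Gamma_D(z)|\ge Dd/a$;
\item every rich node belongs to more than $d/4$, and at most $d/2$, of the sets $\Gamma_D(z)$.
\end{itemize}

Let $U_D^*$ be the set of nodes of $U_D$ with at least $D/8$ rich $H$-neighbors. Every other node of $U_D$ has at least $D/8$ $H$-neighbors that are crowded or poor. Put $W_1=\bigcup_{D\ge d^2}U_D^*$.

For $D<d^2$, all edges of $G$ at nodes of $U_D$ belong to $G_0$. In this case, let $X_D$ be the set of nodes of $U_D^*$ with fewer than $a$ neighbors in $U_D^*$. The graph $G[X_D]$ has maximum degree less than $a$, so a proper coloring of it with $h$ colors can be fixed.

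\subsection{Star and Tree Patterns}

A \emph{pattern} describes a possible part. It has a center, a \emph{rate}, which is the probability that it will be used, and a \emph{pool}, from which nodes will be taken to reach size $\alpha$. The \emph{star patterns} at scale $D$ are as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Center & Rate & Pool\\
\hline
each crowded node $v$ & $L/D$ & the $H$-neighbors of $v$ in $U_D$\\
each poor node $v$ & $L/D$ & $P(v)$\\
each $u\in U_D^*$, if $D<d^2$ & $L/a$ & the rich $H$-neighbors of $u$\\
\hline
\end{tabular}
\end{center}

\emph{Tree patterns} are defined for each scale $D<d^2$ and each center $z\in Z_D$. All of them have rate $L/d$. Each has the \emph{base} $\Gamma=\Gamma_D(z)$ and a set $X$ of \emph{targets}, chosen as follows. Give each $u\in X_D\setminus\{z\}$ the weight $|N(u)\cap\Gamma|$, and discard the nodes of weight zero. Every weight is less than $2D\le|\Gamma|/4$. Since rich nodes are not crowded, the total weight is at most $a|\Gamma|$. Consider each color class of the remaining nodes, and let $\omega$ be its weight.
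\begin{itemize}
\item If $\omega\ge aDL$, the whole class is the target set of one \emph{heavy} pattern. Its pool is defined in the next subsection.
\item If $\omega<aDL$, split the class greedily into at most $1+4\omega/|\Gamma|$ sets of weight at most $|\Gamma|/2$. Each of these sets $X$ is the target set of a \emph{light} pattern. Its pool is $\Gamma\setminus N(X)$, which has at least $|\Gamma|/2\ge Dd/(2a)$ nodes.
\end{itemize}
By \eqref{eq:param}, at most $\min\{5a,d^2/a^2\}$ tree patterns of scale $D$ have center $z$. The base and the target set of a pattern are both independent. Every target has a neighbor in $\Gamma\subseteq N(z)$, so it is not adjacent to $z$. In particular, $X\cap\Gamma=\emptyset$.

All pools defined so far have at least $a$ nodes. For a node $w$, consider the sum of $\text{rate}/|\text{pool}|$ over the patterns of scale $D$ whose pools contain $w$. The three kinds of star patterns and the light patterns contribute, respectively, at most
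\[
2D\cdot\frac LD\cdot\frac1a,\qquad
\frac{Dd}{a}\cdot\frac LD\cdot\frac4d,\qquad
a\cdot\frac La\cdot\frac8D,\qquad
\frac d2\cdot\frac{d^2}{a^2}\cdot\frac Ld\cdot\frac{2a}{Dd}.
\]
These add up to at most $8L/a$. Summing over all scales gives
\begin{equation}\label{eq:load}
\sum_{\substack{\text{star and light patterns}\\ \text{with $w$ in the pool}}}\frac{\text{rate}}{|\text{pool}|}\le\frac{L^2}{a}.
\end{equation}

Each node of $W_1$ is also given a pool, namely its rich $H$-neighbors at its own scale. For a fixed $w$, the sum of $1/|\text{pool}|$ over those of these pools that contain $w$ is at most $8a/d^2\le1/a$ per scale, and hence at most $L/a$ in total.

\subsection{Random Selection}

The rates of the patterns with a given center add up to at most $L(L/d+L/a+5aL/d)=o(1)$. Each node $v$ of $H$ can therefore be given exactly one of the following roles, independently of all other nodes:
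\begin{itemize}
\item for each pattern with center $v$, it \emph{opens} that pattern with probability equal to its rate;
\item for each $s\in S$ with $v\in P_s$, it is \emph{reserved} for $s$ with probability $d^{-4}$;
\item it is a \emph{link} with probability $1/4$, and a \emph{filler} with probability $1/4$;
\item it is \emph{spare} with the remaining probability, which is at least $1/4$.
\end{itemize}
For $u\in X_D$, let $\sigma(u)$ be the number of pairs $(v,j)$ such that $j$ is an open tree pattern with $u$ as a target, and $v$ is a link in the base of $j$ that is adjacent to $u$.

\begin{lemma}\label{lem:roles}
The roles can be assigned so that the following requirements hold.
\begin{enumerate}[label=\textup{(R\arabic*)}]
\item At least $d/2$ nodes are reserved for each $s\in S$. Each $u\in W_0$ has at least $g(u)/32$ spare $H$-neighbors in $F_0$. If also $g(u)<d^2$, it has at most $d/4$ reserved neighbors in $G$.
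\item At least one eighth of every pool defined so far consists of fillers.
\item For each node $w$, the sum of $1/|\mathrm{pool}|$ over the open star and light patterns with $w$ in the pool is at most $2L^2/a$. Also, $w$ lies in the base of at most $d$ open tree patterns.
\item Every node of $U$ outside $W_1\cup\bigcup_DX_D$ has an $H$-neighbor that opens a star pattern.
\item Every $u\in X_D$ satisfies $DL/512\le\sigma(u)\le2DL$.
\item For each heavy pattern of scale $D$, at least $aDL/64$ edges join links in its base to fillers among its targets.
\end{enumerate}
\end{lemma}
\begin{proof}
It is first shown that each individual requirement fails with probability $e^{-\Omega(L)}$.

The three quantities in (R1) have expectations equal to $d$, at least $g(u)/16$, and at most $1$, so the Chernoff bounds apply. They also give (R2), since every pool has at least $a$ nodes. For the first sum in (R3), each center contributes at most $1/a$, and the expectation is bounded by \eqref{eq:load}. The second quantity in (R3) has expectation at most $L\cdot(d/2)\cdot5a\cdot L/d\le d/2$. In (R4), the rates of the star patterns centered at $H$-neighbors of the node add up to at least $L/8$.

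For (R5), expose first the roles in $N(u)$. Except with probability $e^{-\Omega(D)}$, at least $D/64$ rich neighbors of $u$ are links. Each of them lies in $\Gamma_D(z)$ for at least $d/4$ nodes $z\ne u$. Such a node $z$ is not adjacent to $u$, so its role is still random, and exactly one of its patterns has $u$ as a target. The conditional expectation of $\sigma(u)$ therefore lies between
\[
\frac D{64}\cdot\frac d4\cdot\frac Ld=\frac{DL}{256}
\qquad\text{and}\qquad
2D\cdot\frac d2\cdot\frac Ld=DL.
\]
Each $z$ contributes less than $2D$, and the Chernoff bounds give (R5).

For (R6), let $\omega\ge aDL$ be the number of edges between the base and the targets. Expose the roles of the targets, each of which meets fewer than $2D$ of these edges. Except with probability $e^{-\Omega(L)}$, at least $\omega/8$ of the edges end at a filler target. Then expose the base, which is disjoint from the targets and whose nodes meet at most $a$ of the edges each. Again except with probability $e^{-\Omega(L)}$, at least $\omega/64$ of those edges have a link at their other end.

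A requirement concerning $s\in S$ involves only the roles in $P_s$, and each node lies in at most $d^2$ such sets. Every other requirement concerns a node or a pattern, and involves only roles within distance two, in $H$, of that node or of the center. The graph $H$ has maximum degree at most $d^5$, and each node is the center of at most $d$ patterns. Hence each requirement shares variables with $d^{O(1)}$ others. As $L\ge\ln^2d$, the Local Lemma applies.
\end{proof}

Fix such roles. Each link now independently chooses at most one open tree pattern whose base contains it, each such pattern of scale $D$ being chosen with probability $1/(20D)$. By (R3), these probabilities add up to less than one. Let $Y_j$ be the set of links that choose the pattern $j$. A target of $j$ is \emph{attached} to $j$ if it has exactly one neighbor in $Y_j$.

\begin{lemma}\label{lem:links}
The links can make their choices so that the following requirements hold.
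\begin{enumerate}[label=\textup{(R\arabic*)},start=7]
\item Every $u\in X_D$ is attached to at least one pattern and to at most $L$ patterns.
\item At least $aL/2560$ fillers are attached to each open heavy pattern.
\end{enumerate}
\end{lemma}
\begin{proof}
A target of a pattern $j$ of scale $D$ has fewer than $2D$ neighbors in $G$. Its expected number of neighbors in $Y_j$ is thus at most $1/10$. This is the hypothesis of Lemma~\ref{lem:unique} in both applications below.

For (R7), give each link $v\in N(u)$ the set $\{j\}$ if it chooses a pattern $j$ with $u$ as a target, and the empty set otherwise. Here $m=1$, and $\mu=\sigma(u)/(20D)$ lies between $L/10240$ and $L/10$ by (R5).

For (R8), give each link $v$ in the base of $j$ the set of its neighbors among the filler targets of $j$ if it chooses $j$, and the empty set otherwise. Here $m=a$, and $\mu\ge aL/1280$ by (R6).

By Lemma~\ref{lem:unique}, each requirement fails with probability $e^{-\Omega(L)}$. Each involves only the choices of the $H$-neighbors of one node, so the Local Lemma applies as before.
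\end{proof}

The pool of an open heavy pattern is now defined as the set of fillers attached to it.

\subsection{Assembling the Partition}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let each open pattern, and each node of $W_1$, distribute $\alpha+1$ units evenly over the fillers in its pool. By (R2), (R3), (R7), and (R8), a node receives at most
\[
(\alpha+1)\left(\frac{16L^2}{a}+\frac{8L}{a}+\frac{2560}{a}\right)\le1,
\]
since $a=\alpha L^3$. Hall's theorem gives pairwise disjoint sets of $\alpha+1$ fillers from the respective pools: a set $K_j$ for each open pattern $j$, and a set $K_w$ for each $w\in W_1$.

For an open pattern $j$ with center $z$, put $T_j=\{z\}\cup Y_j\cup K_j$, where $Y_j=\emptyset$ for a star pattern. These sets are disjoint, because each node has only one role. Each induces a tree that can be extended as follows.
\begin{itemize}
\item If $j$ is a star pattern, $T_j$ induces a star. It remains an induced star when any set of neighbors of $z$ is added.
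\item If $j$ is a tree pattern, $T_j$ induces a tree of radius at most two, and this remains true when any set of targets attached to $j$ is added. Indeed, the targets are independent and not adjacent to $z$, and an attached target has exactly one neighbor in $Y_j$. For a heavy pattern, $K_j$ consists of attached targets. For a light pattern, it consists of neighbors of $z$ that are adjacent to no target.
\end{itemize}

Apply Lemma~\ref{lem:private} to the nodes of $W_1$ that are neither reserved nor in a set $T_j$. The resulting stars avoid all reserved nodes and all sets $T_j$. By (R4) and (R7), each node of $U$ that is still uncovered and not reserved can now be added to one of the trees $T_j$.

The uncovered nodes are those of $S$, the set $Q$ of reserved nodes, and sets $F\subseteq F_0$ and $W\subseteq W_0$ of nodes that are not reserved. No spare node of $F_0$ has been used. Since $d/32\ge\alpha$, requirement (R1) shows that the graph induced by $S\cup Q\cup F\cup W$ satisfies the hypotheses of Lemma~\ref{lem:complete} with $m=d/4$. That lemma completes the partition.
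\end{proof}

\section{Instances without Tree Partitions}\label{sec:lower}

The instances have three layers, the third of which only raises the degrees in the second. This layout follows the extremal example for star factors in \cite{Nenadov}. To exclude trees of every shape, the first layer is built from Ramsey graphs and is joined to the second by random independent sets.

\begin{theorem}\label{th:lower}
There is an absolute constant $c_1>0$ such that the following holds for all sufficiently large $\alpha$ and all $2\le\chi\le\infty$. For some $d\ge c_1\varphi(\alpha,\chi)/(\ln\alpha)^{3/2}$, there is a $d$-connected triangle-free graph with chromatic number at most $\chi$ that has no $\alpha$-tree partition.
\end{theorem}
\begin{proof}
Let $\varepsilon>0$ be a small absolute constant. Put $\lambda=\alpha/\ln\alpha$ and
\[
h=\max\bigl\{1,\min\{\chi-2,\lfloor\sqrt\lambda\rfloor\}\bigr\},\qquad
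t=(h\lambda)^{1/3},\qquad
d=\lfloor\varepsilon\lambda t\rfloor.
\]
Then $h\le t\le\sqrt\lambda$. As $h\ge\min\{\chi,\sqrt\lambda\}/3$, the number $d$ has the required size.

By Kim's theorem \cite{Kim}, there is a triangle-free graph $J$ with $\Omega(h^2/\ln(2h))$ nodes and independence number at most $h$. For $h=1$, let $J$ be a single node. Neighborhoods in $J$ are independent, so $J$ has maximum degree at most $h$. It therefore has chromatic number at most $h+1$, and at most $h(h+1)$ nodes. Every induced forest in $J$ has at most $2h$ nodes.

Let $A$ be the node set of $M=\lfloor\alpha/(4h)\rfloor$ disjoint copies of $J$. Then $|A|\ge c_0\lambda h$ for an absolute constant $c_0>0$. Add independent sets $B$ and $C$ with $|B|=\lceil24dt\rceil$ and $|C|=d$, and join every node of $B$ to every node of $C$. Note that $|A|,|B|\le\alpha^2$.

The edges between $A$ and $B$ are random. Each $v\in B$ \emph{selects} each copy of $J$ with probability $h/t$. In a selected copy, it marks each node with probability $1/(6h)$, and it is joined to the marked nodes that have no marked neighbor. All choices are independent. The resulting graph is triangle-free. It is bipartite if $h=1$, and otherwise its chromatic number is at most $h+2\le\chi$.

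Let $X_0$ be a set of at most $2h$ nodes in one copy, and suppose that $v$ selects this copy. For $u\in X_0$, the event that $u$ is marked while its neighbors and the rest of $X_0$ are not has probability at least $1/(12h)$. These events are disjoint. Hence
\begin{equation}\label{eq:hit}
\Prob(v\text{ has a neighbor in }X_0)\ge\frac{|X_0|}{12t}.
\end{equation}

Put $x=\lceil480\,t\ln\alpha\rceil$ and $y=\lceil\alpha/4\rceil$. For large $\alpha$, it holds that $x\le\alpha/4$. With probability tending to one, the following statements are all true:
\begin{enumerate}[label=(\roman*)]
\item every node of $A$ has at least $d$ neighbors in $B$;
\item every node of $B$ selects at most $2Mh/t$ copies;
\item for every set $X\subseteq A$ of $x$ nodes that induces a forest, fewer than $y$ nodes of $B$ have at most one neighbor in $X$.
\end{enumerate}
The first two follow from the Chernoff bounds, since the expectations are at least $2d$ and equal to $Mh/t\ge\sqrt\alpha/8$, respectively. For (iii), fix $X$ and $v\in B$. By \eqref{eq:hit}, the number of copies that contain a neighbor of $v$ in $X$ is a sum of independent indicators with expectation at least $40\ln\alpha$. It is at most one with probability at most $\alpha^{-5}$. A union bound over $X$ and over the sets of $y$ nodes of $B$ shows that (iii) fails with probability at most $\alpha^{2x+2y-5y}\le\alpha^{-y}$.

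Fix a graph satisfying (i)--(iii). It is $d$-connected, by (i) and because $B\cup C$ induces a complete bipartite graph with both sides of size at least $d$. Suppose that it has an $\alpha$-tree partition, and let $T$ be a part. Then $|T\cap A|\le2hM\le\alpha/2$. So $T$ has at least $\alpha/2$ nodes in $B\cup C$, and being connected, it meets $B$. There are two cases.

If $T$ has exactly one node $v$ in $B$, then $|T\cap C|\ge\alpha/3$. By connectivity, $T\cap A$ lies in copies selected by $v$, so (ii) gives $|T\cap A|\le2h\cdot2Mh/t\le\alpha h/t$. There are at most $3d/\alpha$ such parts. Together they cover at most $3dh/t\le3\varepsilon\lambda h$ nodes of $A$.

If $T$ has at least two nodes in $B$, then it has at most one node in $C$, and so $|T\cap B|\ge\alpha/2-1$. Suppose that $T\cap A$ contains a set $X$ of $x$ nodes. As $T$ is acyclic, at most $x-1$ nodes of $T\cap B$ have two or more neighbors in $X$. At least $\alpha/2-x\ge\alpha/4$ nodes of $B$ then have at most one, contradicting (iii). Hence $|T\cap A|<x$. There are at most $3|B|/\alpha$ such parts. Together they cover at most
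\[
\frac{3|B|x}{\alpha}=O\!\left(\frac{dt^2}{\lambda}\right)=O(\varepsilon t^3)=O(\varepsilon\lambda h)
\]
nodes of $A$, with absolute implied constants.

For small $\varepsilon$, the parts cover fewer than $c_0\lambda h\le|A|$ nodes of $A$, a contradiction.
\end{proof}

Theorems~\ref{th:upper} and~\ref{th:lower} prove \eqref{eq:main}. Small values of $\alpha$ are covered by decreasing $c_1$, since $f(\alpha,\chi)\ge1$.

\section{Graphs with Bounded Clique Number}\label{sec:cliques}

In the presence of triangles, the stars of a star factor need not be induced. Several star factors can nevertheless be combined into a partition into induced stars. The theorem of Nenadov \cite{Nenadov} is used in the following form: there is an absolute constant $C'$ such that minimum degree $C's^2$ forces a star factor with at least $s$ leaves in every star.

\begin{theorem}\label{th:cliques}
There is an absolute constant $C_2$ with the following property. Let $r\ge3$ and $\alpha\ge2$, and let $\rho$ be the Ramsey number $R(r-1,2\alpha)$. Then every $K_r$-free graph with minimum degree at least $C_2\rho^8$ can be partitioned into induced stars with at least $\alpha$ leaves each.
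\end{theorem}
\begin{proof}
Any $\rho$ neighbors of a node contain an independent set of size $2\alpha$. Orient $G$ so that each node $v$ has out-degree at least $\lfloor|N(v)|/2\rfloor$, and divide its outgoing edges as evenly as possible among $9\rho^2$ spanning subgraphs. For large $C_2$, each of these edge-disjoint subgraphs has a star factor with at least $72\rho^3$ leaves per star. Let $Z$ be the set of nodes that are centers in some factor. Every node outside $Z$ has at least $9\rho^2$ neighbors in $Z$.

Induced stars are now formed in three steps. First, remove disjoint induced stars with $2\alpha$ leaves from $G-Z$ as long as possible. The remaining set $B\subseteq V\setminus Z$ induces a graph of maximum degree less than $\rho$.

Second, process the nodes $z\in Z$ in turn. If $z$ has fewer than $\rho$ uncovered neighbors in $B$, call it \emph{idle}. Otherwise, form a star with center $z$ whose leaves are a maximum independent set of those neighbors. If $w\in B$ stays uncovered, then each of its neighbors in $Z$ that is not idle has taken a different neighbor of $w$ in $B$. Thus $w$ has at least $9\rho^2-\rho\ge8\rho^2$ idle neighbors.

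Third, add uncovered nodes to existing stars as leaves, as long as the stars remain induced. Let $W$ be the set of nodes that are left.

Each $w\in W\cap B$ distributes $\rho$ units evenly over its idle neighbors. Each $w\in W\cap Z$ distributes $\rho$ units evenly over its leaves in one factor where it is a center. A node receives at most
\[
\rho\cdot\frac{\rho}{8\rho^2}+9\rho^2\cdot\frac{\rho}{72\rho^3}=\frac14 .
\]
If $w$ sends a share to the center of one of the induced stars, then by the third step it is adjacent to a leaf of that star. Move the share to this leaf. Now only leaves and nodes of $W$ receive anything, and each receives at most $1/2$. A star with $s\ge2\alpha$ leaves receives at most $s/2\le s-\alpha$ in total.

By the integrality of network flows, each $w\in W$ can be given $\rho$ private neighbors among the leaves and the nodes of $W$, in such a way that every star keeps at least $\alpha$ leaves. Choose an independent set $K_w$ of $\alpha+1$ of them. Lemma~\ref{lem:private} covers $W$ by new stars. Deleting their nodes from the old stars gives the partition.
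\end{proof}

Since $R(r-1,2\alpha)\le(2\alpha)^{r-2}$, the degree bound is polynomial in $\alpha$ for fixed $r$. Complete graphs give the converse part of the following statement.

\begin{corollary}
Let $\alpha\ge3$, and let $\mathcal G$ be a class of graphs closed under induced subgraphs. All members of $\mathcal G$ with sufficiently large minimum degree have an $\alpha$-tree partition if and only if $\mathcal G$ omits some complete graph.
\end{corollary}

\section{Conclusions}\label{sec:end}

For triangle-free graphs, the minimum degree that makes the bound $n-k$ attainable for some $k$ was determined up to logarithmic factors. It grows from $\alpha^{4/3}$ for bipartite graphs to $\alpha^{3/2}$, a value reached when the chromatic number is about $\sqrt\alpha$. Trees of radius two improve on stars by a power of $\alpha$, while trees of larger radius can gain at most a power of $\ln\alpha$ in the worst case.

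Three questions remain. The first is the correct power of the logarithm in \eqref{eq:main}, which was not optimized. The second is the exponent for $K_r$-free graphs with $r\ge4$, for which Theorem~\ref{th:cliques} gives only an upper bound. The third is to describe, for a graph above the threshold, the values of $k$ for which an $\alpha$-tree partition with exactly $k$ parts exists.

\end{document}
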